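# THE SMALLEST ATTAINABLE BIAS FOR THE LOCATION AND SIZE OF A PEAK IN RANDOM DESIGN REGRESSION, AND MINIMAX RATES FOR SAMPLES OF CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the location $\theta$ and size $m(\theta)$ of a nondegenerate, well separated maximum of a regression function $m$ which is Hölder smooth of known order $\beta>2$ near $\theta$. The unknown design density is bounded away from zero, and the response has a bounded conditional second moment. Put $\gamma=(\beta-1)/(2\beta+1)$ and let $n^{-1+\varepsilon}\le h\le n^{-1/(2\beta+1)}$. We show that reducing the maximal bias for $\theta$ to the order $h^{\beta-1}$ costs a variance of order $(nh^3)^{-1}\exp\{c\,(n^{-\gamma}/h)^{1/(1-\gamma)}\}$. The upper and lower bounds differ only in their constants, including $c$. For $\beta=3$, the smallest bias compatible with bounded variance is of exact order $n^{-4/7}(\log n)^{-10/7}$ for the location and $n^{-6/7}(\log n)^{-15/7}$ for the size. We deduce the minimax rates for the mean location, the mean size and the distribution of the location of the peaks of $N$ random curves, each observed at $n$ points, provided $\log N\le n^{1-\varepsilon}$.

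**AMS Subject Classification:** 62G05, 62G08, 62C20, 62R10.

**Key words and phrases:** Nonparametric regression, random design, mode, bias–variance trade-off, functional data, landmarks, minimax rates.

## 1. INTRODUCTION

Suppose that $n$ independent copies of a pair $(X,Y)$ are observed, and write

$$m(x):=E(Y\mid X=x).$$

If $m$ has a single highest peak, its *location* $\theta$ and *size* $m(\theta)$ are often of more interest than the curve itself. Kernel estimators for them were analysed by Müller (1985), (1989) for fixed design and by Ziegler (2003), (2004) for random design. The last paper gives a joint normal limit law with data-dependent bandwidths. This limit is not centered. At the optimal bandwidth, the mean of the location component is $\pm\sqrt3/2$ times its standard deviation, and Ziegler points out that a peak calls for more bias correction than a value of the curve. We ask how much of the bias can be removed by any method, and at what price.

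The question becomes decisive when peaks are averaged. In growth studies or pharmacokinetics, each of $N$ subjects has a curve of its own, and one reports the mean time and mean height of the individual peaks. These differ from the location and size of the peak of the mean curve; see Kneip and Gasser (1992). Averaging reduces the variance but leaves the bias unchanged.

We work with a nondegenerate, well separated peak near which $m$ is Hölder smooth of known order $\beta>2$. The design density is bounded below and $E(Y^2\mid X)$ is bounded. Put $\gamma:=(\beta-1)/(2\beta+1)$, so that $n^{-\gamma}$ is the usual rate for $\theta$. For $n^{-1+\varepsilon}\le h\le n^{-1/(2\beta+1)}$, Theorems 3.3 and 3.5 determine the variance which must be paid for a maximal bias of order $h^{\beta-1}$. As long as $h\ge n^{-\gamma}$, it is of order $1/(nh^3)$, just as for a derivative at a fixed point. For smaller $h$ it grows exponentially in a power of $n^{-\gamma}/h$. Hence, up to logarithms, polynomial variance cannot bring the bias below

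$$n^{-(\beta-1)^2/(2\beta+1)}\ \text{ for the location},\qquad n^{-\beta(\beta-1)/(2\beta+1)}\ \text{ for the size}.$$

Corollary 3.6 gives the exact logarithmic factors. No such barrier exists at a fixed point.

Our main result, Theorem 3.7, gives the minimax rates for the mean location and mean size in a sample of $N$ curves with $\log N\le n^{1-\varepsilon}$. For $\beta=3$, which corresponds to the smoothness assumed by Ziegler (2004), and $N\ge2$, they are

$$N^{-1/2}+n^{-4/7}(\log N)^{-10/7}\qquad\text{and}\qquad N^{-1/2}+n^{-6/7}(\log N)^{-15/7}.\tag{1}$$

Thus the mean location can be estimated at rate $N^{-1/2}$ if and only if $n$ is at least of order $N^{7/8}(\log N)^{-5/2}$. For the mean size the threshold is $N^{7/12}(\log N)^{-5/2}$. By comparison, $n\asymp N^{1/6}$ suffices for a mean curve of the same smoothness (Cai and Yuan (2011)).

Optimal rates for the peak of a single curve are due to Tsybakov (1990) and Akhavan et al. (2024); see Cai et al. (2024) for convex curves. These results concern the risk and do not say how small its bias component can be. The trade-off between bias and variance was determined for linear functionals by Low (1995), and general lower bound techniques were developed by Derumigny and Schmidt-Hieber (2023). For bias reduction for smooth functionals, see Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). Transitions from sparse to dense sampling of curves are known for the mean function and for principal components (Cai and Yuan (2011), Yan and Yao (2026)). The closest analogue of Theorem 3.9 is the work of Vinayak et al. (2019) on populations of binomial parameters. We know of no earlier sharp bias bound for a regression peak, nor of minimax rates for the peaks of a population of curves.

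Several of our tools are borrowed. Polynomial approximation and priors with matching moments go back to Lepski et al. (1999) and Cai and Low (2011). The truncation of products in Proposition 3.1 is that of Smolyak (1963); related devices were used for functionals by Kerkyacharian and Picard (1996) and Robins et al. (2008). Taking medians over blocks is due to Nemirovsky and Yudin (1983).

Section 2 fixes the model and explains the origin of the barrier. Section 3 contains the results and their proofs. Auxiliary facts are given in the Appendix.

## 2. FRAMEWORK

Let $I:=[-\frac12,\frac12]$ and $J:=[-1,1]$. Fix $\beta>2$, $\Gamma\ge2$, $0<\varrho\le\frac14$ and $0<\varepsilon\le\frac12$, and let $r$ be the largest integer smaller than $\beta$. We denote by $\mathcal P$ the class of all laws of $(X,Y)$ satisfying the following conditions.

**(D)** $X$ takes values in $J$ and has a density $g\ge1/\Gamma$ there, and $E(Y^2\mid X)\le\Gamma^2$.

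**(S)** There is $\theta\in I$ such that, on $U:=[\theta-\varrho,\theta+\varrho]$,

$$|m^{(j)}|\le\Gamma\ \ (j\le r),\qquad |m^{(r)}(x)-m^{(r)}(y)|\le\Gamma|x-y|^{\beta-r},\qquad m''\le-1/\Gamma.$$

Moreover, $m'(\theta)=0$ and $m\le m(\theta)-\varrho^2/(2\Gamma)$ on $J\setminus U$.

No smoothness is required of $g$, or of $m$ outside $U$. We write

$$\Phi_1:=\theta,\qquad\Phi_0:=m(\theta),\qquad\kappa:=-m''(\theta).$$

The index $\nu\in\{0,1\}$ always distinguishes size from location. Positive constants $c,C$ depend only on $\beta,\Gamma,\varrho,\varepsilon$, and $\asymp$ means equality up to such constants. Estimators may depend on these four numbers. The $L^2$-norm of a random variable is $\|\cdot\|$, and $n\ge2$.

The price of bias reduction will be expressed by

$$\Lambda=\Lambda(h):=(n^{-\gamma}/h)^{1/(1-\gamma)},\qquad\text{that is,}\qquad h=n^{-\gamma}\Lambda^{-(1-\gamma)}.\tag{2}$$

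Note that $\frac15<\gamma<\frac12$ and $nh=(n/\Lambda)^{1-\gamma}$.

**Samples of curves.** Let $P_1,\dots,P_N$ be drawn independently from an unknown distribution $\Pi$ on $\mathcal P$, with $\Phi_0,\Phi_1$ measurable. Given these laws, we observe $n$ independent pairs from each $P_i$. Thus every subject has its own regression function, design density and error distribution. Put

$$h_{n,N}:=\begin{cases}(nN)^{-1/(2\beta+1)}&\text{if }N\le n^{\beta-2},\\ n^{-\gamma}L^{-(1-\gamma)},\quad L:=1+\log(N/n^{\beta-2}),&\text{if }N>n^{\beta-2}.\end{cases}\tag{3}$$

**Remarks on the method.** (i) A ripple in $m$ of wavelength $h$ and amplitude $h^\beta$ moves the peak by about $h^{\beta-1}$, in a direction depending on the phase of the ripple at $\theta$. But $\theta$ can only be located to within $n^{-\gamma}$. For much smaller $h$ this phase is almost invisible. Proposition 3.4 makes this precise.

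(ii) Conversely, given a point within $O(h)$ of $\theta$, a Taylor expansion removes the bias down to $h^{\beta-1}$ (Proposition 3.1). For $h\ll n^{-\gamma}$ no such point is available. We replace it by a random *signed* measure whose expectation is concentrated within $O(h)$ of $\theta$ (Lemma 3.2).

## 3. BIAS–VARIANCE BOUNDS AND SAMPLES OF CURVES

We begin with the upper bound. Fix $h$ with

$$n^{-1+\varepsilon}\le h\le n^{-1/(2\beta+1)},\tag{4}$$

and put

$$\lambda:=\max(1,\Lambda),\quad a:=\min(h,n^{-\gamma}),\quad A:=\lambda a=(\lambda/n)^\gamma,\quad H:=A^{1/(\beta-1)}=(\lambda/n)^{1/(2\beta+1)}.$$

By (2) and (4), $n/\lambda\ge n^\varepsilon$. Further, let

$$\gamma':=\frac{\min(1,\beta-2)}{2\beta+1},\quad \eta:=\frac{\varepsilon\gamma'}3,\quad R(x):=1+\frac{|x-\theta|}a,\quad v_1^2:=\frac1{nh^3},\quad v_0^2:=\frac{(\log n)^5}{nh}.$$

Then $a\le A\le n^{-3\eta}$. We cut the sample into three parts of size $\lfloor n/3\rfloor$. In the next two statements $n$ is assumed to exceed a constant, and $D_j(x,b)$ is the linear estimator for $m^{(j)}(x)$ with bandwidth $b$ from Lemma A1.

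**PROPOSITION 3.1.** *There are a constant $q\ge1$ and statistics $T_\nu(x,\bar\kappa)$, defined for $|x|\le\frac34$ and $\bar\kappa\in[1/\Gamma,\Gamma]$ and computed from the third part, such that the following holds for all $P\in\mathcal P$. We always have $\|T_\nu(x,\bar\kappa)\|\le n^q$, and if*

$$|x-\theta|\le2n^{-\eta},\qquad|\bar\kappa-\kappa|\le n^{-\eta},\tag{5}$$

*then*

$$|ET_\nu(x,\bar\kappa)-\Phi_\nu|\le CR(x)^qh^{\beta-\nu},\qquad\|T_\nu(x,\bar\kappa)-\Phi_\nu\|\le C(\lambda R(x))^qv_\nu.$$

Proof. Assume (5), and write $R=R(x)$, $\delta=|x-\theta|\le Ra$ and $\eta'=\eta\min(1,\beta-2)$.

*Step 1: reduction to polynomials.* Let $\tilde m$ be the Taylor polynomial of $m$ of degree $r$ at $x$. Define $y_0=x$ and $y_{i+1}=y_i+\tilde m'(y_i)/\bar\kappa$. Within distance $\delta$ of $\theta$ we have $|m''+\bar\kappa|\le Cn^{-\eta'}$ and $|\tilde m'-m'|\le C\delta^{\beta-1}$. By induction,

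$$|y_{i+1}-\theta|\le Cn^{-\eta'}|y_i-\theta|+C\delta^{\beta-1}\le\delta.$$

After $\lceil\beta/\eta'\rceil$ steps we reach a point $y_*$ with $|y_*-\theta|\le C(\delta^{\beta-1}+n^{-\beta})$. Since $|\tilde m(y_*)-m(y_*)|\le C\delta^\beta$ and $2\beta-2\ge\beta$, it follows that

$$|y_*-\theta|\le CR^\beta h^{\beta-1},\qquad|\tilde m(y_*)-m(\theta)|\le CR^\beta h^\beta.\tag{6}$$

Introduce

$$w_1=m'(x)/a,\qquad w_2=m''(x)+\bar\kappa,\qquad w_j=a^{j-2}m^{(j)}(x)\quad(3\le j\le r).$$

Then $|w_1|\le CR$, and $|w_j|\le Cn^{-\eta'}$ for $j\ge2$. With $y_i=x+a\tau_i$ we have $\tau_0=0$ and

$$\tau_{i+1}=\frac1{\bar\kappa}\sum_{j=1}^r\frac{w_j\tau_i^{j-1}}{(j-1)!},\qquad\tilde m(x+a\tau)=m(x)+a^2\Big(\sum_{j=1}^r\frac{w_j\tau^j}{j!}-\frac{\bar\kappa\tau^2}2\Big).$$

Consequently,

$$y_*=x+a\Big(\frac{w_1}{\bar\kappa}+Q_1\Big),\qquad\tilde m(y_*)=m(x)+a^2\Big(\frac{w_1^2}{2\bar\kappa}+Q_0\Big).\tag{7}$$

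Here $Q_0,Q_1$ are polynomials in $w_1,\dots,w_r$ of bounded degree, whose coefficients are bounded functions of $\bar\kappa$. Each of their monomials contains some $w_j$ with $j\ge2$, as one sees by setting $w_2=\dots=w_r=0$.

*Step 2: the single factors.* Let $b_l=2^{-l}a^{1/(\beta-1)}$. Then $h\le b_0\le n^{-1/(2\beta+1)}$ and $(nb_0^{2\beta+1})^{-1/2}\le\lambda^2$. Let $l_*$ be the largest $l$ with $b_l\ge h$, and put $l_*'=l_*+\lceil\log_2(l_*+1)\rceil$. Split the third part into a bounded number of blocks, one for each factor of a monomial. On any block, estimate $w_j$ by $W_j(l)=a^{j-2}D_j(x,b_l)$, adding $\bar\kappa$ if $j=2$. For $l\le l_*'$, Lemma A1 gives

$$|EW_j(l)-w_j|\le C(a/b_l)^{j-1}2^{-l(\beta-1)},\qquad\|W_j(l)-w_j\|\le C\lambda^2(a/b_l)^{j-1}2^{3l/2}.$$

The exponential term of that lemma is absorbed because $nb_l\ge n^{\varepsilon/2}$.

Say that a monomial $w$ of degree $d$ has *profile* $(\pi_l)$, a positive nondecreasing sequence, if $|w|\le C\pi_0$ and there are statistics $W(l)$ with

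$$|EW(l)-w|\le C\pi_l2^{-l(\beta-1)},\qquad\|W(l)\|\le C\lambda^{2d}\pi_l2^{3l/2}.$$

Then $w_1$ has the constant profile $R$ for $l\le l_*'$. For $j\ge2$ and $l\le l_*$, the factor $w_j$ has profile $2^{-\eta'(l_*-l)}$, since $a/b_l\le2^{l-l_*}$ and $2^{l_*}\le n$.

*Step 3: products.* Let $w,w'$ have profiles $\pi,\pi'$, with statistics $W,W'$ computed from disjoint blocks. Put $W(-1)=0$ and

$$V(l)=\sum_{i=0}^l\big(W(i)-W(i-1)\big)W'(l-i).$$

By independence,

$$EV(l)-ww'=\sum_{i=0}^lE\big(W(i)-W(i-1)\big)\big(EW'(l-i)-w'\big)+\big(EW(l)-w\big)w'.$$

This identity and the triangle inequality for $\|V(l)\|$ show that $ww'$ has profile $\sum_{i\le l}\pi_i\pi'_{l-i}$.

Hence any monomial of degree $d$ has profile $R^d(l+1)^{d-1}$ for $l\le l_*$. If it contains a factor $w_j$ with $j\ge2$, we split off that factor and obtain a profile whose value at $l_*$ is at most

$$R^d\sum_{i=0}^{l_*}2^{-\eta'(l_*-i)}(l_*-i+1)^d\le CR^d.$$

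So $w_1$ and all monomials of $Q_0,Q_1$ are estimated at level $l_*$ with bias at most $CR^q2^{-l_*(\beta-1)}$ and norm at most $C(\lambda R)^q2^{3l_*/2}$, for some constant $q\ge\beta$. For $w_1^2$, which has profile $R^2(l+1)$, we use level $l_*'$. This gives the same bias bound, and an additional factor $C(\log n)^{5/2}$ in the norm.

Define $T_1$ and $T_0$ by substituting these estimators into (7), with $D_0(x,h)$ in place of $m(x)$. We have

$$a2^{-l_*(\beta-1)}\le(2h)^{\beta-1},\qquad a\le a2^{3l_*/2}\le v_1,\qquad av_1\le(nh)^{-1/2},\qquad h^\beta\le(nh)^{-1/2}.$$

Together with $a\le h$, (6) and $|m(x)-m(\theta)|\le CR^2a^2$, this yields both inequalities. The bound $\|T_\nu\|\le n^q$ follows without (5) from Lemma A1(i), after enlarging $q$. ∎

The next lemma provides the signed measure. We write $E'$ and $\|\cdot\|'$ for expectation and $L^2$-norm conditional on the first part.

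**LEMMA 3.2.** *Let a constant $q\ge1$ be given. There are a constant $t$, statistics $\tilde\theta\in I$ and $\tilde\kappa\in[1/\Gamma,\Gamma]$ computed from the first part, and statistics $\omega_j$, $|j|\le M:=\lceil2t\lambda\rceil$, computed from the first two parts and satisfying $\sum_j\omega_j=1$, with the following properties. Put $x_j=\tilde\theta+ja$ and*

$$G=\{|\tilde\theta-\theta|\le n^{-\eta},\ |\tilde\kappa-\kappa|\le n^{-\eta}\}.$$

*Then $|x_j|\le\frac34$, every pair $(x_j,\tilde\kappa)$ satisfies* (5) *on $G$, and, for all $P\in\mathcal P$,*

$$E\Big[1_G\sum_j|E'\omega_j|R(x_j)^q\Big]\le C,\tag{8}$$

$$E\Big[1_G\Big(\sum_j\|\omega_j\|'R(x_j)^q\Big)^2\Big]\le e^{C\lambda},\qquad E\Big[1_{G^c}\Big(\sum_j\|\omega_j\|'\Big)^2\Big]\le n^{-2q-2\beta}.\tag{9}$$

Proof. The number $t\ge1$ will be fixed at the end. Numbered constants $C_1,C_2,\dots\ge1$ do not depend on $t$.

*Step 1: the pilot.* Take $\tilde\theta,\tilde\kappa$ from Lemma A2 with $B=\lceil t^2\lambda\rceil$, and put $z=\max(1,|\tilde\theta-\theta|/(tA))$. We have $(B/n)^\gamma\le(2t^2)^\gamma A$ and $2\gamma<1$. Hence, for large $t$ and then large $n$,

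$$P(z>y)\le(ey)^{-B/2}\quad(y\ge1),\qquad P(G^c)\le2n^{-\eta B/2}.\tag{10}$$

By the first bound, $(ez)^{B/4}1_{\{z>1\}}$ exceeds any $y>0$ with probability at most $y^{-2}$. Therefore

$$E\big[(ez)^{B/4}1_{\{z>1\}}\big]\le2.\tag{11}$$

Since $Ma\le3tA\le3tn^{-3\eta}$, the assertions about $|x_j|$ and (5) hold, and $R(x_j)\le5zt\lambda$.

*Step 2: a smoothed indicator.* Choose a smooth even function $\phi$ supported in $[-1,1]$ with $\phi(0)=1$, and let

$$S(y)=\frac12+\frac1{2\pi}\int\phi(u)\frac{e^{iuy}-1}{iu}\,du.\tag{12}$$

All derivatives of $S$ are bounded by one constant. Since $S'$ is an even Schwartz function with integral 1,

$$|S(y)-1_{\{y>0\}}|\le C(1+|y|)^{-q-2}.\tag{13}$$

We shall estimate $S(m'(x)/a)$ at $x=x_j$.

Let $l_0\ge0$ be the smallest integer with $2^{l_0(\beta-1)}\ge\lambda$, and put $K_l=\lceil C_2t\lambda2^{-l}\rceil$ for $l\le l_0$, with $C_2\ge2$ chosen below. Then

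$$\lambda^{(\beta-2)/(\beta-1)}\le K_l\le2C_2t\lambda2^{-l}.$$

From the second part take, for each $l\le l_0$, $K_l$ blocks of size $s_l=\lfloor n/(6(l+1)^2K_l)\rfloor$, all of them disjoint. As $nH/\lambda\ge n^{4\varepsilon/5}$, we have $s_lH2^{-l}\ge n^{\varepsilon/2}$. On the $k$-th block of level $l$ compute

$$Z_{0,k}=\frac{D_1(x,H)}a,\qquad Z_{l,k}=\frac{D_1(x,H2^{-l})-D_1(x,H2^{1-l})}a\quad(l\ge1),$$

and put

$$\hat S(x)=\sum_{0\le k_0<K_0}\cdots\sum_{0\le k_{l_0}<K_{l_0}}S^{(k_0+\dots+k_{l_0})}(0)\prod_{l=0}^{l_0}\frac{Z_{l,1}\cdots Z_{l,k_l}}{k_l!}.$$

Let $\hat S_j=\hat S(x_j)$ for $-M<j\le M$, and let $\hat S_{-M}=1$ and $\hat S_{M+1}=0$. The weights $\omega_j=\hat S_j-\hat S_{j+1}$ sum to 1.

*Step 3: expectations.* Put $y_l=E'Z_{l,1}$. On $G$, Lemma A1 and $H^{\beta-1}=\lambda a$ give

$$|y_0|\le C_1zt\lambda,\qquad|y_l|\le C_1\lambda2^{-l(\beta-1)}\quad(l\ge1),\qquad\Big|\sum_ly_l-\frac{m'(x)}a\Big|\le C.\tag{14}$$

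The last sum telescopes, up to exponentially small terms, because $\mu_1(x,b)$ in Lemma A1 does not depend on the block size. Set $C_2=e^2C_1$.

Consider the event $G\cap\{z=1\}$, on which $|y_l|\le K_l/e^2$. By independence, $E'\hat S(x)$ is the right-hand side of (12) with $e^{iuy}$ replaced by

$$\prod_l\sum_{k<K_l}\frac{(iuy_l)^k}{k!}.$$

For $|u|\le1$, the $l$-th factor differs from $e^{iuy_l}$, which has modulus 1, by at most $|uy_l|^{K_l}/K_l!\le|u|e^{-K_l}$. Thus

$$\Big|E'\hat S(x)-S\Big(\sum_ly_l\Big)\Big|\le C\sum_le^{-K_l}\le C\lambda^{-q-2}.$$

On $U$, $m'(x)$ has the sign of $\theta-x$ and modulus at least $|x-\theta|/\Gamma$. So (13), (14) and $R(x_j)\le5t\lambda$ imply

$$|E'\hat S_j-1_{\{x_j<\theta\}}|\le CR(x_j)^{-q-2}.$$

This also holds for $j=-M$ and $j=M+1$, because $x_{-M}<\theta<x_{M+1}$. The indicator jumps only where $R(x_j)\le2$. Hence $|E'\omega_j|\le CR(x_j)^{-q-2}$, and

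$$\sum_j|E'\omega_j|R(x_j)^q\le C\qquad\text{on }G\cap\{z=1\}.\tag{15}$$

*Step 4: norms.* Since $\lambda/n=H^{2\beta+1}$,

$$a^{-1}\big(s_lH^32^{-3l}\big)^{-1/2}\le C_3(l+1)2^l\sqrt t\,\lambda.$$

By Lemma A1 and (14), $\|Z_{l,k}\|'\le C_4z8^lK_l$ on $G$. Off $G$, Lemma A1(i) gives $\|Z_{l,k}\|'\le n^3$. Now use

$$\sum_{k<K}y^k/k!\le\big(e\max(1,y/K)\big)^K\quad(y\ge0),\qquad\sum_l(l+1)K_l\le C_5t\lambda.$$

There are at most $7t\lambda$ grid points, so we obtain

$$\sum_j\|\omega_j\|'R(x_j)^q\le(ez)^{C_6t\lambda}\ \text{ on }G,\qquad\sum_j\|\omega_j\|'\le n^{C_6t\lambda}\ \text{ on }G^c.\tag{16}$$

If $t\ge8C_6$, then $2C_6t\lambda\le B/4$. So (11), (15) and (16) prove (8) and the first part of (9). By (10) and (16), the second expectation in (9) is at most $2n^{2C_6t\lambda-\eta t^2\lambda/2}$. This is below $n^{-2q-2\beta}$ for large $t$. ∎

**THEOREM 3.3** (Upper bound). *For every $h$ satisfying* (4) *there are estimators $T_1,T_0$ such that, for all $P\in\mathcal P$,*

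$$|ET_\nu-\Phi_\nu|\le Ch^{\beta-\nu}\qquad(\nu=0,1),$$

$$E(T_1-\theta)^2\le\frac{Ce^{C\Lambda(h)}}{nh^3},\qquad E\big(T_0-m(\theta)\big)^2\le\frac{C(\log n)^5e^{C\Lambda(h)}}{nh}.$$

Proof. For bounded $n$ take $T_\nu=0$. Otherwise apply Lemma 3.2 with $q$ from Proposition 3.1, and put $T_\nu=\sum_j\omega_jT_\nu(x_j,\tilde\kappa)$. Then

$$T_\nu-\Phi_\nu=\sum_j\omega_j\big(T_\nu(x_j,\tilde\kappa)-\Phi_\nu\big),$$

and the two factors in each term are independent given the first part. By Proposition 3.1, (8) and (9), the event $G$ contributes at most $Ch^{\beta-\nu}$ to the bias and at most $C\lambda^qe^{C\lambda}v_\nu$ to the norm. The event $G^c$ contributes at most $Cn^{-\beta}\le Ch^\beta\le Cv_\nu$ to either. Finally, $\lambda\le1+\Lambda$. ∎

For the lower bounds, let $P_m$ denote the law under which $X$ is uniform on $J$ and $Y-m(X)$ is standard normal and independent of $X$. Put $m_0(x)=-x^2/2$. If the derivatives of $f$ of orders $0,\dots,r$ and the Hölder constant of $f^{(r)}$ are at most $\frac14$ in modulus, then $m_0+f$ is strictly concave and $P_{m_0+f}\in\mathcal P$. We write $E_0$, $\operatorname{Var}_0$ and $\|\cdot\|_p$ for expectation, variance and $L^p$-norm under $P_{m_0}^n$. For a distribution $\Pi$ on $\mathcal P$, let $\Pi^{(n)}=\int P^n\,d\Pi(P)$ be the law of the data from one subject.

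**PROPOSITION 3.4.** *There is a constant $c_0>0$ with the following properties. Let $1/n\le h\le n^{-1/(2\beta+1)}$ and $K=\lfloor c_0\Lambda(h)\rfloor$.*

(i) *For $\nu\in\{0,1\}$ there are finitely supported $\Pi_+,\Pi_-$ on $\mathcal P$ such that*

$$\int\Phi_\nu\,d\Pi_+-\int\Phi_\nu\,d\Pi_-=2c_0h^{\beta-\nu},$$

*and such that the densities $p_\pm$ of $\Pi_\pm^{(n)}$ with respect to $P_{m_0}^n$ satisfy*

$$\|p_+-p_-\|_4\le6\cdot2^{-K}(nh^{2\beta+1})^{1/2},\qquad\chi^2(\Pi_+^{(n)},\Pi_-^{(n)})\le72\cdot2^{-K}nh^{2\beta+1}.$$

(ii) *If $K\ge1$, there are $\Pi_e,\Pi_o$ on $\mathcal P$ under which $\theta/h$ is an even and an odd integer, respectively, and for which $\chi^2(\Pi_e^{(n)},\Pi_o^{(n)})\le72\cdot2^{-K}$.*

Proof. Here we put $H=(\Lambda/n)^{1/(2\beta+1)}\le1$. Then $\Lambda h=H^{\beta-1}$ and $nh^2H^3=1/\Lambda$. Let $\varphi$ be smooth with values in $[0,1]$, supported in $(-\frac12,\frac12)$ and equal to 1 on $[-\frac14,\frac14]$. With $\varphi_\nu(y)=y^\nu\varphi(y)$, define

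$$\psi(x)=H\varphi_1(x/H),\qquad\zeta(x)=c_0h^\beta\sum_{k=0}^K(-1)^k\varphi_\nu(x/h-k),\qquad m_{u,\sigma}=m_0+u\psi+\sigma\zeta.$$

Let $0\le u\le Kh\le c_0H^{\beta-1}$ and $|\sigma|\le1$. By scaling, the derivatives and the Hölder constant of $u\psi+\sigma\zeta$ are at most $Cc_0$. So $P_{m_{u,\sigma}}\in\mathcal P$ if $c_0$ is small.

For $u=kh$ with $0\le k\le K$, and for $|x-kh|\le h/4$, we have $u\psi(x)=ux$. Therefore

$$m_{kh,\sigma}(x)=\tfrac12(kh)^2-\tfrac12(x-kh)^2+\sigma(-1)^kc_0h^{\beta-\nu}(x-kh)^\nu$$

on this interval, and concavity gives

$$\theta=kh+\sigma(-1)^kc_0h^{\beta-1}\quad(\nu=1),\qquad m(\theta)=\tfrac12(kh)^2+\sigma(-1)^kc_0h^\beta\quad(\nu=0).$$

Under $\Pi_\pm$, let $k$ be binomial with parameters $K$ and $\frac12$, and take $u=kh$ and $\sigma=\pm(-1)^k$. The means then differ as claimed.

With $f=u\psi+\sigma\zeta$ and $\xi_i=Y_i-m_0(X_i)$, the likelihood ratio is

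$$p(u,\sigma)=\prod_{i=1}^n\exp\big(f(X_i)\xi_i-f(X_i)^2/2\big),$$

and

$$p_+-p_-=2^{-K}\sum_{k=0}^K\binom Kk(-1)^k\big(p(kh,1)-p(kh,-1)\big).\tag{17}$$

Now allow complex values $|u|\le4Kh$ and $|\sigma|\le\sigma_*:=2(nh^{2\beta+1})^{-1/2}$, noting that $\sigma_*\ge2$. Then $|f|\le4c_0$ and

$$nE|f(X)|^2\le32K^2/\Lambda+8c_0^2(K+1)\le40c_0(K+1).$$

For small $c_0$, integration over the $\xi_i$ gives

$$E_0|p(u,\sigma)|^4\le\big(Ee^{6|f(X)|^2}\big)^n\le2^{K+1}.$$

Likewise, $E_0\,p(u,\sigma)^{-2}=(Ee^{3f(X)^2})^n\le2^{K+1}$ for real $u,\sigma$.

Expand $p(u,\sigma)=\sum p_{ij}u^i\sigma^j$; if $K=0$, only $i=0$ is needed. Cauchy's formula and Minkowski's inequality yield

$$\|p_{ij}\|_4\le2^{K+1}(4Kh)^{-i}\sigma_*^{-j}.$$

In (17), the $K$-th difference annihilates all terms with $i<K$, and the difference in $\sigma$ annihilates those with $j=0$. Hence

$$\|p_+-p_-\|_4\le2^{K+2}\sum_{i\ge K}4^{-i}\sum_{j\ge1}\sigma_*^{-j}\le6\cdot2^{-K}(nh^{2\beta+1})^{1/2}.$$

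By Jensen's inequality, $\|1/p_-\|_2\le2^{K+1}$. The bound for $\chi^2$ now follows from

$$E_0\big[(p_+-p_-)^2/p_-\big]\le\|p_+-p_-\|_4^2\,\|1/p_-\|_2.$$

For (ii), take $\sigma=0$, so that $\theta=kh$, and condition the binomial variable $k$ on being even or odd. The difference of the two densities is $2^{1-K}\sum_k\binom Kk(-1)^kp(kh,0)$. The same expansion bounds its $L^4$-norm by $6\cdot2^{-K}$, and we conclude as before. ∎

**THEOREM 3.5** (Lower bound). *Let $1/n\le h\le n^{-1/(2\beta+1)}$. If an estimator $T$ satisfies $|ET-\Phi_\nu|\le c_0h^{\beta-\nu}/2$ for all $P\in\mathcal P$, then*

$$\operatorname{Var}_0T\ge\frac{c\,e^{c\Lambda(h)}}{nh^{2\nu+1}}.$$

Proof. By Proposition 3.4(i) and $E_0(p_+-p_-)=0$,

$$c_0h^{\beta-\nu}\le E_0\big[T(p_+-p_-)\big]\le(\operatorname{Var}_0T)^{1/2}\,6\cdot2^{-K}(nh^{2\beta+1})^{1/2},$$

where $K\ge c_0\Lambda-1$. ∎

Observe that the variance explodes already at the parabola $m_0$, with uniform design and normal errors.

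**COROLLARY 3.6** (The smallest attainable bias). *Fix $\alpha>(2\nu+1)\gamma-1$. Among all estimators for $\Phi_\nu$ whose variance is at most $n^\alpha$ throughout $\mathcal P$, the smallest maximal bias is of exact order*

$$\big(n^{-\gamma}(\log n)^{-(1-\gamma)}\big)^{\beta-\nu}\qquad(n\to\infty),$$

*with constants depending also on $\alpha$.*

Proof. Apply Theorem 3.3 with $\Lambda(h)$ a small multiple of $\log n$, and Theorem 3.5 with $\Lambda(h)$ a large multiple of $\log n$. ∎

For $\beta=3$ we may take $\alpha=0$, which gives the orders stated in the abstract. In contrast, Lemma A1 with $b=n^{-1+\varepsilon}$ estimates $m(x)$ at a fixed interior point of $U$ with bias $O(n^{-\beta(1-\varepsilon)})$ and variance tending to zero.

We now turn to samples of curves.

**THEOREM 3.7** (Minimax rates for the mean location and size). *If $\log N\le n^{1-\varepsilon}$, then, for $\nu=0,1$,*

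$$\inf_T\sup_\Pi\Big\|T-\int\Phi_\nu\,d\Pi\Big\|\asymp N^{-1/2}+h_{n,N}^{\beta-\nu},$$

*where the infimum is taken over all estimators based on the $nN$ observations.*

Proof. Consider two populations supported on the laws with regression functions $m_0$ and $m_0(x)+x/4$. These laws differ in both $\Phi_0$ and $\Phi_1$. Give the second one weight $\frac12$ in one population and $\frac12+\frac14N^{-1/2}$ in the other. Lemma A3 yields the lower bound $cN^{-1/2}$. This settles the case of bounded $n$, in which $N$ is bounded too. Let now $n$ be large. For $N>n^{\beta-2}$ we shall use the identity

$$Nnh^{2\beta+1}=e^{L-1}\Lambda(h)^{-(\beta+2)},\tag{18}$$

which follows from (2) and (3).

*Lower bound.* If $N\le n^{\beta-2}$, take $h=h_{n,N}$, so that $Nnh^{2\beta+1}=1$. Otherwise choose $h$ with $\Lambda(h)=2L/c_0\le n$. Then $2^K\ge e^{L-1}\ge Nnh^{2\beta+1}$ by (18). In both cases $h\asymp h_{n,N}$, and Proposition 3.4(i) gives $\chi^2(\Pi_+^{(n)},\Pi_-^{(n)})\le72/N$. Lemma A3 yields the lower bound $ch_{n,N}^{\beta-\nu}$.

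*Upper bound.* If $N\le n^{\beta-2}$, take $h=h_{n,N}$, so that $\Lambda(h)\le1$. Otherwise choose $h$ with $\Lambda(h)=c_1L$, where $c_1\le1$ is small. Again $h\asymp h_{n,N}$, and (4) holds with $\varepsilon/2$ in place of $\varepsilon$. Compute the estimators of Theorem 3.3 for each subject. Let $\bar T_\nu$ be their average, and let $\bar\Phi_\nu$ be the average of the $\Phi_\nu(P_i)$. Then

$$\|\bar T_\nu-\bar\Phi_\nu\|^2\le Ch^{2(\beta-\nu)}+N^{-1}\sup_{\mathcal P}\|T_\nu-\Phi_\nu\|^2.\tag{19}$$

For the location we claim that

$$N^{-1}\|T_1-\theta\|^2\le Ch^{2\beta-2}\,\frac{e^{C\Lambda}}{Nnh^{2\beta+1}}\le Ch^{2\beta-2}.\tag{20}$$

This is immediate if $N\le n^{\beta-2}$. Otherwise it follows from (18), once $Cc_1\le\frac12$.

For the size, $\|T_0-m(\theta)\|^2\le Cn^{-\varepsilon/4}N^{Cc_1}$. Take $Cc_1\le\varepsilon/(32\beta)$. If $N\le n^{4\beta}$, this bound is at most $Cn^{-\varepsilon/8}$. If $N>n^{4\beta}$, it is at most $CN^{1/2}\le CNh^{2\beta}$. Thus

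$$N^{-1}\|T_0-m(\theta)\|^2\le Cn^{-\varepsilon/8}N^{-1}+Ch^{2\beta}.\tag{21}$$

Since $\|\bar\Phi_\nu-\int\Phi_\nu\,d\Pi\|\le CN^{-1/2}$, the assertion follows from (19)–(21). ∎

For $\beta=3$, the term $h_{n,N}^{\beta-\nu}$ is dominated by $N^{-1/2}$ when $N\le n^{8/7}$, and $L\asymp\log N$ otherwise. This gives (1). For $\beta>4$ the location has a third regime: its rate is $(nN)^{-\gamma}$ when $n^{2(\beta-1)/3}\le N\le n^{\beta-2}$.

**COROLLARY 3.8** (Joint asymptotic normality of mean location and size). *Let $\Pi$ be fixed, and let $n,N\to\infty$ with $\sqrt N\,h_{n,N}^{\beta-1}\to0$. Let $\Sigma$ be the covariance matrix of $(\theta,m(\theta))$ under $\Pi$. Then*

$$\sqrt N\begin{pmatrix}\bar T_1-\int\theta\,d\Pi\\ \bar T_0-\int m(\theta)\,d\Pi\end{pmatrix}\xrightarrow{\mathcal L}\mathcal N(0,\Sigma),$$

*and the sample covariance matrix of the $N$ pairs $(T_1,T_0)$ converges to $\Sigma$ in probability.*

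Proof. The condition forces $N\le n^C$, so (19)–(21) apply. They give $\|\bar T_\nu-\bar\Phi_\nu\|=o(N^{-1/2})$ and $\sup_{\mathcal P}\|T_\nu-\Phi_\nu\|\to0$. It remains to apply the central limit theorem and the law of large numbers to the bounded pairs $(\Phi_1(P_i),\Phi_0(P_i))$. ∎

If $\Sigma$ is nonsingular, the usual confidence ellipse is therefore asymptotically valid, and it is asymptotically the same as if all curves had been observed exactly.

The signed measure of Lemma 3.2 also recovers the distribution function $F$ of $\theta$ under $\Pi$. The loss below is the Wasserstein distance whenever $\hat F$ is a distribution function on $J$.

**THEOREM 3.9** (Distribution of the location). *If $N\ge2$ and $\log N\le n^{1-\varepsilon}$, then*

$$\inf_{\hat F}\sup_\Pi E\int_J|\hat F-F|\asymp N^{-1/2}+n^{-\gamma}(\log N)^{-(1-\gamma)}.$$

Proof. The lower bound $cN^{-1/2}$ and the case of bounded $n$ are handled as in Theorem 3.7. Next choose $h$ with $\Lambda(h)=2(1+\log N)/c_0$, so that $2^K\ge N$. The distribution functions of $\theta$ under $\Pi_e$ and $\Pi_o$ are at distance at least $h$. Proposition 3.4(ii) and Lemma A3 give the second term of the lower bound.

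For the upper bound, choose $h$ with $\Lambda(h)=\max(1,c_1\log N)$, so that $a=h$. Apply Lemma 3.2 with $q=1$ and with $\varepsilon/2$ in place of $\varepsilon$. Let $\hat F$ be the average over the subjects of

$$F^*(y)=\sum_j\omega_j1_{\{x_j\le y\}}.$$

Since the weights sum to 1, (8) and (9) give

$$\int_J|E\hat F-F|\le E\sum_j|E'\omega_j|\,|x_j-\theta|\le Ch.$$

Moreover, $F^*(y)=1_{\{\tilde\theta\le y\}}$ for $|y-\tilde\theta|>3tA$, and $|F^*|\le\sum_j|\omega_j|$ everywhere. By (9),

$$E\int_J|\hat F-E\hat F|\le CN^{-1/2}\big(1+Ae^{C\lambda}\big)^{1/2}.$$

Here $A\le n^{-\varepsilon\gamma}$ and $e^{C\lambda}\le CN^{Cc_1}$. For small $c_1$, the right-hand side is at most $CN^{-1/2}$ if $N\le n^4$, and at most $CN^{-1/4}\le Ch$ otherwise. ∎

Remarks 3.10. (i) The barrier is not due to the discreteness of $\Pi_\pm$. Translate every curve by an independent random amount with a smooth density on $[-\frac18,\frac18]$. The resulting laws remain in $\mathcal P$, and the $\chi^2$-bound holds conditionally on the translation. So the lower bound $ch_{n,N}^{\beta-\nu}$ persists for populations in which $\theta$ has a smooth density.

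(ii) Little changes beyond the range $\log N\le n^{1-\varepsilon}$. In the construction of Proposition 3.4 take $K=n$, $H=1$ and $h=c_0/n$, and let $Y=\pm1$ have conditional mean $m_{u,\sigma}(X)$. The likelihood is then a polynomial of degree at most $n$ in $(u,\sigma)$, so (17) vanishes. Thus the means are not identifiable, and the minimax risk is at least $cn^{-(\beta-\nu)}$ for every $N$. On the other hand, for $\log N>n^{1-\varepsilon}$ we may discard subjects, and Theorem 3.7 gives the upper bound $Cn^{-(\beta-\nu)(1-\varepsilon)}$.

(iii) For the size, the variance bounds of Theorems 3.3 and 3.5 differ by an additional factor $(\log n)^5$. This does not affect Corollary 3.6 or Theorem 3.7. Our estimators are designed to establish rates, their constants are large, and adaptation to unknown $\beta$ is not treated.

## APPENDIX: LINEAR ESTIMATORS, PILOTS AND A TWO-POINT BOUND

**A1. LEMMA.** *For $|x|\le\frac34$, $0<b\le\frac14$ and $0\le j\le r$, there is a statistic $D_j(x,b)$ based on $s$ observations such that, for all $P\in\mathcal P$:*

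(i) $\|D_j(x,b)\|\le Cb^{-j}$;

(ii) *if $[x-b,x+b]\subset U$, there is a number $\mu_j(x,b)$, not depending on $s$, with*

$$|\mu_j(x,b)-m^{(j)}(x)|\le Cb^{\beta-j},\qquad|ED_j(x,b)-\mu_j(x,b)|\le Ce^{-csb},$$

$$\|D_j(x,b)-m^{(j)}(x)\|\le C\big(b^{\beta-j}+(sb^{2j+1})^{-1/2}\big).$$

Proof. Cut $[x-b,x+b]$ into $2r+1$ equal intervals, and let $I_0,\dots,I_r$ be the first, third, ..., last of them. Let $N_k$ count the design points in $I_k$. If some $N_k$ vanishes, put $D_j=0$; this has probability at most $Ce^{-csb}$. Otherwise select one observation from each $I_k$, interpolate by a polynomial of degree $r$, and take its $j$-th derivative at $x$. Let $D_j$ be the average over all selections.

The nodes are separated by $cb$. Hence $D_j$ is linear in the responses, with weights at most $Cb^{-j}/N_k$ in modulus on $I_k$. This proves (i).

Interpolation reproduces the Taylor polynomial at $x$. So, given the design, every selection has mean $m^{(j)}(x)+O(b^{\beta-j})$. Given only which intervals contain which points, all selections have one law, which does not depend on $s$. Let $\mu_j$ be the corresponding mean. The variance given the design is at most $Cb^{-2j}\sum_k1/N_k$, and $E[N_k^{-1}1_{\{N_k>0\}}]\le C/(sb)$. Since $e^{-csb}\le C/(sb)$, (ii) follows. ∎

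**A2. LEMMA.** *For integers $1\le B\le n/3$ there are statistics $\tilde\theta\in I$ and $\tilde\kappa\in[1/\Gamma,\Gamma]$, based on $\lfloor n/3\rfloor$ observations, such that, for all $P\in\mathcal P$ and $y>0$,*

$$P(|\tilde\theta-\theta|>y)\le\big(C(B/n)^\gamma/y\big)^{B/2},\qquad P(|\tilde\kappa-\kappa|>y)\le\big(C(B/n)^{\gamma'}/y\big)^{B/2}.$$

Proof. We first construct $\theta^\circ,\kappa^\circ$ from $s$ observations such that

$$E|\theta^\circ-\theta|\le Cs^{-\gamma},\qquad E|\kappa^\circ-\kappa|\le Cs^{-\gamma'}.\tag{22}$$

We may assume that $s$ is large. Split the observations into three groups, and put $b=s^{-1/(2\beta+1)}$.

Partition $J$ into intervals of small fixed length. Let $x_0$ be the center of the nonempty interval with the largest mean response in the first group, projected onto $I$. By (S), $m(x)\le m(\theta)-\min(|x-\theta|,\varrho)^2/(2\Gamma)$ on $J$, and $m(x)\ge m(\theta)-\Gamma(x-\theta)^2/2$ on $U$. So Chebyshev's inequality gives $|x_0-\theta|\le\varrho/4$ with probability at least $1-C/s$.

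Let $V=[x_0-\varrho/4,x_0+\varrho/4]$. Using the second group, let $\theta^\circ$ be the projection onto $I$ of

$$\min V+\operatorname{Leb}\{x\in V:D_1(x,b)>0\}.$$

If $\theta\in V$, the same formula with $m'$ in place of $D_1$ gives $\theta$. The signs of $D_1(x,b)$ and $m'(x)$ can differ only if $|D_1(x,b)-m'(x)|\ge|x-\theta|/\Gamma$. By Lemma A1,

$$E|\theta^\circ-\theta|\le C/s+\int\min\big(1,Cs^{-2\gamma}y^{-2}\big)\,dy\le Cs^{-\gamma}.$$

Using the third group, let $\kappa^\circ$ be the projection of $-D_2(\theta^\circ,b)$ onto $[1/\Gamma,\Gamma]$. Its mean error is at most

$$C\big(b^{\beta-2}+E|\theta^\circ-\theta|^{\min(1,\beta-2)}+P(|\theta^\circ-\theta|>\varrho/2)\big)\le Cs^{-\gamma'}.$$

This proves (22).

Now take the medians of $\theta^\circ$ and $\kappa^\circ$ over $B$ disjoint blocks of size $s=\lfloor n/(3B)\rfloor$. If a median errs by more than $y$, so do at least $B/2$ of the block estimates. Markov's inequality and a union bound over at most $2^B$ sets of blocks finish the proof. ∎

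The last lemma is standard; see Tsybakov (2009), Section 2.2, Theorem 2.2 and Lemma 2.7.

**A3. LEMMA.** *Let two laws have $\chi^2$-divergence at most $72/N$, and let the associated parameters be at distance at least $2\Delta$ in some metric. Then, under one of the two laws, any estimator based on $N$ independent observations errs by at least $\Delta$ with probability at least $e^{-72}/4$.* ∎
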